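# Two Approximation Thresholds for Minimum Cost Connectivity with Vertex Types under One Vertex Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each vertex $i$ of a graph has a type $r_i$, and $r_{ij}=\min\{r_i,r_j\}$. We seek a minimum cost subgraph that has $r_{ij}$ edge-disjoint paths between $i$ and $j$, and still has $\lfloor\rho r_{ij}\rfloor$ of them after any one other vertex fails. For $\rho=0$ this is an edge connectivity problem. For $\rho=1/2$ and types at most 2, it is a case of the vertex connectivity problem for which Fleischer gave a 2-approximation. We ask how approximability depends on the fixed fraction $\rho$ when the types are unbounded.

The factor 2 extends to all $\rho\le 1/2$. Our main results show that the problem then changes twice. For every $\rho$ strictly between $1/2$ and $1$, there is no constant factor approximation unless P = NP. In this range we give a randomized $O(\log^2 n\log k)$-approximation, where $k$ is the largest type, and a lower bound of $(\log n)^{\Omega(1)}$ unless NP $\subseteq$ DTIME$(n^{O(\log\log n)})$. At $\rho=1$, there is no $2^{\log^{1-\varepsilon}n}$-approximation, even for two terminals, unless NP has quasi-polynomial algorithms.

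## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ vertices with nonnegative edge costs $c$. Parallel edges are allowed, and each edge may be selected once. For a subgraph $H$, let $\lambda_H(i,j)$ be the maximum number of edge-disjoint $i$–$j$ paths in $H$. Fix a rational $\rho\in[0,1]$. Given nonnegative integer requirements $r_{ij}$, the *minimum cost retained connectivity problem* ($\rho$-MCRC) asks for a cheapest subgraph $H$ such that, for all pairs $i,j$,

$$\lambda_H(i,j)\ge r_{ij},\qquad \lambda_{H-v}(i,j)\ge\lfloor\rho r_{ij}\rfloor\quad\text{for all }v\ne i,j .$$

The requirements are *typed* if $r_{ij}=\min\{r_i,r_j\}$ for some integers $r_i$. We write OPT for the optimal cost and $k$ for the largest requirement. We assume that the instance is feasible and that $k\ge2$.

Jain [13] gives a 2-approximation for $\rho=0$ by iterative rounding. Fleischer [10] obtains the same factor for vertex connectivity requirements in $\{0,1,2\}$, which is exactly $\frac12$-MCRC with $k=2$. She also gives typed examples on which her analysis fails for higher vertex connectivity. That problem, in which many vertices may fail together, is hard to approximate within $2^{\log^{1-\varepsilon}n}$ [15].

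The cuts in Fleischer's proof contain at most one vertex, and that vertex is allowed to destroy one of two paths. This suggests a different way to go beyond her theorem: keep the single failure, let the requirements grow, and ask what fraction of the paths can be protected. For typed requirements we find three regimes.

| Fixed fraction | Upper bound | Conditional lower bound |
|---|---|---|
| $\rho\le1/2$ | $2$ | |
| $1/2<\rho<1$ | $O(\log^2n\log k)$, randomized | $(\log n)^{\Omega(1)}$ |
| $\rho=1$ | | $2^{\log^{1-\varepsilon}n}$ |

The complexity assumptions are stated in Theorems 3 and 4. The lower bounds hold for simple graphs, where $k<n$, so the approximability in the middle regime is polylogarithmic.

The first row is a short extension of Fleischer's uncrossing lemma, and it holds for arbitrary requirements. We use it as the first step of the algorithm for the second row. After this step, the cuts that remain deficient induce only polynomially many partitions of the relevant vertices. We use a random arborescence to select a family of these cuts that can be uncrossed, and we round that family. Random selection of subproblems followed by iterative rounding is the strategy of Chuzhoy and Khanna [7]. They sample sets of terminals and lose a factor polynomial in $k$, whereas our sampling probability is independent of $k$.

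Fleischer remarks that selecting each edge at most once appears to be the harder version of her problem. In our setting the difference is provable. If each edge may be used twice, cost $4\,\mathrm{OPT}$ is attainable for every $\rho$.

Retaining a prescribed fraction of each demand after one failure is a standard requirement in capacitated network planning, where it has been studied by polyhedral methods [2, 5]. Graphs satisfying uniform even requirements with $\rho=1/2$ are studied structurally in [8]. For approximation under other nonuniform failure models, see [6]. The closest precedent for our third row is due to Adjiashvili et al. [1]. They show that protecting an $s$–$t$ flow against the loss of one edge from a designated set is as hard as Directed Steiner Forest. We know of no earlier bounds for the middle regime.

Section 2 describes the algorithm, and Section 3 proves the lemmas behind it. Section 4 constructs the hard instances. Section 5 discusses implementation.

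## 2 A Polylogarithmic Approximation

A *cut* is an ordered pair $S=(S^+,S^-)$ of disjoint nonempty vertex sets. Its *boundary* is $\partial S=V\setminus(S^+\cup S^-)$, and $\delta(S)$ is the set of edges between its two sides. The *orientations* of $S$ are $S$ and $\bar S=(S^-,S^+)$. A *system* is a family $\mathcal F$ of cuts with integer requirements $f$. It defines the linear program

$$\min\ cx\quad\text{s.t.}\quad x(\delta(S))\ge f(S)\ \ (S\in\mathcal F),\qquad 0\le x\le1. \tag{LP}$$

We regard $S$ and $\bar S$ as defining the same constraint.

Put $S\wedge T=(S^+\cap T^+,\,S^-\cup T^-)$. The four *corners* of $S$ and $T$ are obtained by applying $\wedge$ to their orientations. Reversing both orientations gives the *opposite* corner.

For feasible $x$, let $\chi(S)$ be the incidence vector of $\delta(S)$ within the support of $x$. A cut of the system is *tight* if its constraint holds with equality. The system is *uncrossable* if, for every feasible $x$ and all tight $S,T$, the vector $\chi(S)$ is a linear combination of $\chi(T)$ and the vectors of tight corners of $S$ and $T$.

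Lemmas 1–5 below are proved in Section 3. The first is the iterative rounding argument of [13, 11] in the form that we need.

**Lemma 1.** *If a system is uncrossable, and (LP) is feasible and can be separated in polynomial time, then an integral solution of cost at most twice the value of (LP) can be found in polynomial time.*

Let $r(S)=\max\{r_{ij}:i\in S^+,j\in S^-\}$. Define $f_\rho(S)=r(S)$ if $\partial S=\emptyset$, and $f_\rho(S)=\lfloor\rho r(S)\rfloor$ if $|\partial S|=1$. Let $\mathcal F_\rho$ consist of the cuts with $|\partial S|\le1$ and $f_\rho(S)>0$. By Menger's theorem, the integral solutions of this system are the solutions of $\rho$-MCRC.

**Lemma 2.** *For $\rho\le1/2$, the system $(\mathcal F_\rho,f_\rho)$ is uncrossable.*

**Corollary 1.** *For arbitrary requirements and $\rho\le1/2$, $\rho$-MCRC has a 2-approximation. For $\rho>1/2$, one can find in polynomial time a network that meets the requirements, uses each edge at most twice, and costs at most $4\rho\,\mathrm{OPT}$.*

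*Proof.* The first claim follows from Lemmas 1 and 2. For the second, duplicate every edge and use the fraction $1/2$ with requirements $\hat r_{ij}=\max\{r_{ij},2\lfloor\rho r_{ij}\rfloor\}$. Then $\hat r_{ij}\le2\rho r_{ij}$ and $\lfloor\hat r_{ij}/2\rfloor=\lfloor\rho r_{ij}\rfloor$. Hence assigning $\rho$ to both copies of each edge of an optimal solution is feasible for the new (LP). □

Now let $1/2<\rho<1$, let the requirements be typed, and put $\eta=(1-\rho)/2$. Choose a vertex $z$ of largest type. The other vertices of positive type are *terminals*. Order them by type, breaking ties arbitrarily, and put $b(t)=\lfloor\rho r_t\rfloor$. Let $H$ be the solution given by Corollary 1 for the fraction $1/2$. It costs at most $2\,\mathrm{OPT}$.

Partition the terminals into $O(\eta^{-1}\log k)$ groups, so that a group with smallest type $R$ has all its types below $(1+\eta)R$. Fix one group $Z$. Every $t\in Z$ has $b(t)\le(1-\eta)R$. If $R=1$ then $b$ vanishes on $Z$, so we assume $R\ge2$.

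A cut $S$ is *weak* if $|\partial S|=1$, $z\in S^-$, $S^+\cap Z\neq\emptyset$, and $H$ has fewer than $(1-\eta)R$ edges in $\delta(S)$. Let $t(S)$ be the largest terminal in $S^+\cap Z$. Let $U$ consist of $Z$ and the boundary vertices of all weak cuts. The *trace* of $S$ is the pair $(\partial S,\,S^+\cap U)$.

A *cluster* $C$ consists of a sequence $V_C$ of distinct vertices of $U$ and a nonempty set $Y_C\subseteq Z$ disjoint from $V_C$. We also write $C$ for the set $V_C\cup Y_C$. A *plan* is a collection of clusters whose sets $Y_C$ are pairwise disjoint. Cluster $C$ is *higher* than $C'$ if $\max Y_C>\max Y_{C'}$.

A cut $S$ with $\partial S=\{v\}$ *belongs to* a cluster $C$ of the plan if the following hold.

- **(P1)** $z\in S^-$ and $v\in V_C$. The vertices of $V_C$ before $v$ lie in $S^-$, and those after $v$ lie in $S^+$.
- **(P2)** $S^+\cap Y_C=\{y\in Y_C:y\le t\}$ for some $t\in Y_C$.
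- **(P3)** For every other cluster $C'$, the set $C'\setminus\{v\}$ lies in one side of $S$. This side is $S^-$ if $C'$ is higher than $C$.

The system of the plan requires $x(\delta(S))\ge b(t)$ for each such cut. If a cut belongs to several clusters, we keep its largest requirement. Every solution of $\rho$-MCRC satisfies these constraints, since $S$ separates $t$ from $z$ in $G-v$.

The plan *serves* a weak cut $S$ if $S$ belongs to some cluster with $t=t(S)$ in (P2). Whether it does so depends only on the trace of $S$.

**Lemma 3.** *The system of every plan is uncrossable.*

**Lemma 4.** *The weak cuts have $n^{O(1/\eta)}$ distinct traces.*

**Lemma 5.** *One can sample a plan in polynomial time so that each weak cut is served with probability at least $p_\eta/(1+\log_2n)$, where $p_\eta>0$ depends only on $\eta$.*

**The algorithm.**

1. Compute $H$.
2. For each group, sample $\Theta(\eta^{-1}p_\eta^{-1}\log^2n)$ independent plans, and apply Lemma 1 to each.
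3. Apply Jain's algorithm to $G-z$ with requirements $\lfloor\rho r_{ij}\rfloor$.
4. Return the union $F$ of all these subgraphs if it is feasible. Otherwise start again.

**Theorem 1.** *For fixed $1/2<\rho<1$ and typed requirements, the algorithm runs in expected polynomial time and returns a solution of $\rho$-MCRC of cost $O(\log^2n\log k)\,\mathrm{OPT}$. The hidden constant depends only on $\rho$.*

*Proof.* The union consists of $O(\log^2n\log k)$ subgraphs, each of cost at most $2\,\mathrm{OPT}$. By Lemmas 4 and 5 and a union bound over groups and traces, with probability at least $1/2$ every weak cut is served by some plan of its group. We show that $F$ is then feasible.

Let $t$ be a terminal, and let $S$ be a cut with $t\in S^+$, $z\in S^-$ and $\partial S=\{v\}$. If $S$ is not weak for the group of $t$, then $H$ has at least $b(t)$ edges in $\delta(S)$. Otherwise a plan serving $S$ supplies at least $b(t(S))\ge b(t)$ edges. Thus $\lambda_{F-v}(t,z)\ge b(t)$ for all $v\ne t,z$.

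The inequality $\lambda(i,j)\ge\min\{\lambda(i,z),\lambda(z,j)\}$ now gives all requirements for failures $v\neq z$. Step 3 handles the failure of $z$, and Step 1 handles the case of no failure. □

## 3 Uncrossing and Sampling Lemmas

**Proof of Lemma 1.** Write $S\le T$ if $S^+\subseteq T^+$ and $S^-\supseteq T^-$. Two cuts are *nested* if they have comparable orientations, and otherwise they *cross*. Let $x$ be a nonintegral vertex of (LP), let $E'=\{e:0<x_e<1\}$, and let $\phi(S)$ be the incidence vector of $\delta(S)\cap E'$. We show that $x_e\ge1/2$ for some $e\in E'$.

*A nested basis.* Suppose that $S$ and $T$ cross and that $N$ is nested with both. Then a single orientation of $N$ lies below orientations $S'$ of $S$ and $T'$ of $T$. Indeed, $N\le S'$ and $\bar N\le T'$ would give $\overline{T'}\le S'$. This orientation of $N$ lies below $S'\wedge T'$, and its reverse lies above the other three corners. So $N$ is nested with every corner.

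Let $\mathcal L$ be a maximal nested family of tight cuts. Suppose that some tight $S$ has $\phi(S)$ outside the span of $\phi(\mathcal L)$, and choose such an $S$ crossing the fewest members of $\mathcal L$. It crosses some $T\in\mathcal L$. Uncrossability gives a tight corner outside the span. This corner is nested with $T$ and with every member nested with $S$, a contradiction. Since $x$ is a vertex, $\mathcal L$ therefore contains a family $\mathcal B$ whose vectors form a basis of $\mathbb R^{E'}$.

*A tree.* Let $M$ be maximal among all orientations of members of $\mathcal B$. We can orient every member so that $S\le M$. No two members then satisfy $\bar S\le T$, since this would give $M^-\subseteq S^-\subseteq T^+\subseteq M^+$. Thus incomparable members satisfy $S\le\bar T$, and members whose positive sides meet are comparable. It follows that $\mathcal B$ is a tree with root $M$. Give $M$ a new parent $o$, and identify each member with the tree edge to its parent.

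For $e=uv\in E'$, the members with $u\in S^+$ and $v\in S^-$ form a vertical path, possibly empty. So do those with $v\in S^+$ and $u\in S^-$. Suppose that both paths are nonempty. Their top members $S$ and $T$ are incomparable. Any $N>S$ has $v\notin N^-$, so it is comparable with $T$, and hence $N>T$. By symmetry, $S$ and $T$ have the same parent. Thus the members with $e\in\delta(S)$ form a path $P_e$ in the tree. This path is nonempty because $\phi(\mathcal B)$ is a basis.

*Counting.* We use the token scheme of [19]. Suppose that $x_e<1/2$ throughout $E'$. Each $e\in E'$ gives $x_e$ to each end node of $P_e$ and $1-2x_e$ to its top node. A member $S$ with children $S_1,\dots,S_h$ receives from $e$ the amount

$$x_e\Big(\phi_e(S)-\sum_i\phi_e(S_i)\Big)+[\,S\text{ is the top node of }P_e\,].$$

The sum of these amounts is an integer, by tightness. It is positive, because the expression in parentheses is nonzero for some $e$, and that edge gives $x_e$, $1-x_e$ or $1-2x_e$. The node $o$ also receives a positive amount. Hence $|E'|>|\mathcal B|$, a contradiction.

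*Rounding.* Repeatedly find an optimal vertex and fix all its coordinates of value at least $1/2$ at 1. Each program is a nonempty face of (LP), so every round with a nonintegral solution fixes a new edge. The cost of the fixed edges plus twice the fractional cost of the other edges never increases. □

The following inequalities hold edge by edge, for all orientations of $S$ and $T$:

$$\chi(S\wedge T)+\chi(\bar S\wedge\bar T)\le\chi(S)+\chi(T),\tag{1}$$
$$\chi(S\wedge T)+\chi(\bar S\wedge T)\le2\chi(S)+\chi(T).\tag{2}$$

Indeed, an edge of a corner lies in $\delta(S)\cup\delta(T)$. An edge of both corners in (1) lies in both cuts, and an edge of both corners in (2) lies in $\delta(S)$.

Suppose that $S$ and $T$ are tight, and that the corners on the left are cuts of the system whose total requirement is at least that on the right. Multiplying by $x$ shows that these corners are tight and that the vector inequality is an equality. This is how we verify uncrossability. Equality in (2) is the third case of Fleischer's uncrossing lemma.

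**Proof of Lemma 2.** Let $S$ and $T$ be tight, with requirements $\alpha$ and $\beta$. Let the pairs $\{s,t\}$ and $\{p,q\}$ attain $r(S)$ and $r(T)$.

Suppose first that $\partial S=\partial T$, and assume $\alpha\ge\beta$. All corners have this same boundary. If $T$ separates $s$ from $t$, then two opposite corners have requirement at least $\alpha$. Otherwise one of $p,q$ lies in a corner opposite to that of $s$ or that of $t$. In either case (1) applies.

Otherwise we may assume that $\partial S=\{v\}$ and $v\in T^+$. Name $p,q$ so that $q\in T^-$. If $\partial T=\{w\}$, orient $S$ so that $w\in S^+$. If $\partial T=\emptyset$, orient $S$ so that $q\in S^+$. Then name $s,t$ so that $t\in S^-$. The corners

$$P=\bar S\wedge T,\qquad P'=S\wedge\bar T,\qquad Q=\bar S\wedge\bar T$$

have boundaries $\partial S$, $\partial T$ and $\emptyset$, respectively.

Either $t\in P^+$ and $f_\rho(P)\ge\alpha$, or $t\in Q^+$ and $f_\rho(Q)\ge r_{st}\ge2\alpha$. Similarly, either $q\in P'^+$ and $f_\rho(P')\ge\beta$, or $q\in Q^+$. The latter requires $|\partial T|=1$, so it gives $f_\rho(Q)\ge2\beta$.

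If neither $t$ nor $q$ is in $Q^+$, apply (1) to $P$ and $P'$. If only $t$ is, apply (2) to $Q$ and $P'$. If only $q$ is, apply (2) to $Q$ and $P$, with $S$ and $T$ exchanged. If both are, then $f_\rho(Q)\ge\alpha+\beta$, so $Q$ is tight and $\chi(Q)=\chi(S)+\chi(T)$. □

**Proof of Lemma 3.** Let $S$ and $T$ have boundaries $\{v\}$ and $\{w\}$, and let their requirements come from clusters $C$ and $C'$. By (1), it suffices to find opposite corners in the system with at least the same total requirement.

Up to orientation, each corner that we use is obtained from one cut, say $S$, by moving all vertices of one side of $T$, except $v$, to a chosen *receiving* side of $S$. We do this only when $w=v$ or $w$ is already on the receiving side. The boundary then remains $\{v\}$.

Such a move splits no cluster $C''\ne C,C'$. If $C''\setminus\{v\}$ is on the receiving side, it stays there. Otherwise it avoids $w$, so it lies in one side of $T$ and moves either entirely or not at all.

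*Case 1: $C=C'$.* Assume that $v$ is no later than $w$ in $V_C$. In $S$, move $T^+$ to the positive side. In $T$, move $S^-$ to the negative side. Both new cuts satisfy (P1). They meet $Y_C$ in the union and the intersection of two initial segments, so (P2) holds and the total requirement is preserved.

In the remaining cases assume that $C$ is higher than $C'$. Then $C\setminus\{w\}\subseteq T^-$.

*Case 2: $C'\setminus\{v\}\subseteq S^+$.* Make the same two moves.

*Case 3: $C'\setminus\{v\}\subseteq S^-$.* In $S$, move $T^+$ to the negative side. In $T$, move $S^+$ to the negative side.

In Cases 2 and 3, each move leaves the cut unchanged on its own cluster, and the other cluster is already on the receiving side. So both requirements are preserved.

Finally, the only set ever moved to a positive side is $T^+$, within $S$. It contains neither $z$ nor a vertex of a cluster higher than $C$. Hence all parts of (P1) and (P3) continue to hold. □

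**Proof of Lemma 4.** Fix $v\ne z$. We claim that $\lambda_{H-v}(u,z)\ge\eta R$ for every $u\in U\setminus\{v\}$. For $u\in Z$, the choice of $H$ gives at least $\lfloor R/2\rfloor\ge\eta R$ paths.

Otherwise $u$ is the boundary vertex of a weak cut $T$. Take $R$ edge-disjoint paths in $H$ from $z$ to $t(T)$. More than $\eta R$ of them avoid $\delta(T)$. Each of these runs through $T^-$ to $u$ and then stays in $T^+$. If $v\in T^+$, their first parts prove the claim. If $v\in T^-$, their second parts join $u$ to $t(T)$ in $H-v$, and the claim follows from the case of terminals.

Double every edge of $H-v$, and completely split off every vertex outside $U\cup\{z\}$. All degrees are even, so by Mader's theorem [18] this can be done while preserving the edge connectivity between every two remaining vertices. The resulting graph has edge connectivity at least $2\eta R$. Splitting off increases no cut, so each trace with boundary $\{v\}$ gives a cut of size less than $2R$ in it.

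A graph on at most $n$ vertices has $n^{O(a)}$ cuts of size within a factor $a$ of its positive minimum [14]. Take $a=1/\eta$ and sum over $v$. □

To arrange (P2) we need a fact about trees.

**Lemma 6.** *Let a tree be directed away from its root $c$, let some of its vertices be totally ordered terminals, and let $j\ge1$ be an integer. One can sample in polynomial time a set $Y$ of terminals with the following property. Let $X$ be any subtree that contains $c$ and a terminal and has at most $j$ leaving arcs, and let $t$ be its largest terminal. With probability at least $(j+2)^{-2j-1}$, we have $t\in Y$ and $X\cap Y=\{y\in Y:y\le t\}$.*

*Proof.* Represent each terminal by a new leaf attached to it, which is in $X$ exactly when the terminal is. Delete all vertices with no terminal descendant. For a terminal $y$, let $\Pi_y$ be the set of vertices whose largest terminal descendant is $y$. These sets are vertical paths, and they partition the tree. We say that $\Pi_y$ *hangs from* the parent of its top vertex.

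Suppose that the path from $c$ to a terminal $s$ meets $\Pi_y$, and let $u$ be their last common vertex. Let $\nu(y,s)$ count the terminals $y'\ge s$ for which $\Pi_{y'}$ hangs from a vertex of $\Pi_y$ strictly above $u$.

Give each terminal $y$ an independent uniform label $\ell(y)\in\{-1,0,\dots,j\}$. Put $s$ in $Y$ if $\ell(y)=\nu(y,s)$ for every $\Pi_y$ met by the $c$–$s$ path.

Fix $X$ and $t$. Call the components left by deleting the $c$–$t$ path *branches*, and call a branch *open* if it is not contained in $X$. There are at most $j$ open branches, and every branch containing a terminal larger than $t$ is open.

Let the $c$–$t$ path meet $\Pi_{y_1},\dots,\Pi_{y_h}$ in this order, so that $y_1>\dots>y_h=t$. For $i<h$, the rest of $\Pi_{y_i}$ starts an open branch. Hence $h\le j+1$. Each path counted by $\nu(y_i,t)$ also starts an open branch, so $\nu(y_i,t)\le j$.

Consider the event that $\ell(y_i)=\nu(y_i,t)$ for all $i$, and that $\ell(y)=-1$ whenever the top vertex of $\Pi_y$ is the top of an open branch. This prescribes the labels of at most $2j+1$ distinct terminals, so it has the required probability. It implies $t\in Y$.

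Suppose that, in this event, some $s\in Y$ with $s<t$ lies outside $X$. Then $s$ is in an open branch. Because of the labels $-1$, this branch must begin with the rest of $\Pi_{y_i}$ for some $i<h$. So the $c$–$s$ path follows $\Pi_{y_i}$ further than the $c$–$t$ path does. Then $\nu(y_i,s)$ counts everything that $\nu(y_i,t)$ counts, and also $y_{i+1}$. This contradicts $\nu(y_i,s)=\ell(y_i)=\nu(y_i,t)$. □

**Proof of Lemma 5.** We use a theorem of Bang-Jensen, Frank and Jackson [4]. If every vertex of a digraph other than $z$ has in-degree at least its out-degree, then there are $R$ arc-disjoint arborescences rooted at $z$ such that each vertex $u$ lies in $\min\{R,\lambda(z,u)\}$ of them. Apply this to $H$ with each edge replaced by two opposite arcs. All $R$ arborescences contain $Z$. Put $j=\lceil2/\eta\rceil$, and sample as follows.

1. Choose one arborescence $K$ uniformly.
2. Form a centroid decomposition of $K$. The only piece at level 0 is $K$. Deleting the centroid of a piece leaves pieces of the next level, each of at most half its size. Choose one of the at most $1+\log_2n$ levels uniformly.
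3. Keep each piece of this level independently with probability $1/2$.
4. For a kept piece $B$ with centroid $c$, let $\hat B$ be $B$ together with the parent of its top vertex, if there is one. Let $V_C$ list, from the root downward, the proper ancestors of $c$ in $\hat B\cap U$. Sample $Y_C$ by Lemma 6 from the terminals of $Z$ in the subtree of $B$ rooted at $c$. If $Y_C\ne\emptyset$, include this cluster $C$ in the plan.

Let $S$ be weak, with $\partial S=\{v\}$ and $t=t(S)$. Fewer than $(1-\eta)R$ arborescences have an arc from $S^-$ to $S^+$. At most $R/j\le\eta R/2$ have more than $j$ arcs from $S^+$ to $S^-$. With probability at least $\eta/2$, $K$ is of neither kind.

For such a $K$, the path from $z$ to any vertex of $K$ in $S^+$ passes through $v$ and stays in $S^+$ afterwards. In particular, the proper ancestors of $v$ are in $S^-$, and at most $j$ arcs of $K$ leave $S^+$.

Consider the path from $v$ to $t$ with $v$ omitted. Suppose that Step 2 chooses the first level at which a centroid $c$ lies on this path. The piece $B$ of $c$ then contains the whole path, and $v\in\hat B$. Either $v\in B$, or $v$ is a centroid of an earlier level. So no other piece of the chosen level contains $v$.

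With probability at least $2^{-j-1}$, Step 3 keeps $B$ and discards every other piece that contains the head of an arc leaving $S^+$. With probability at least $(j+2)^{-2j-1}$, the cluster $C$ of $B$ satisfies (P2) with $t=t(S)$. This follows from Lemma 6, applied to the part of $S^+$ in the subtree of $B$ rooted at $c$. Condition (P1) holds by construction.

For any other kept piece $B'$, the tree $\hat B'-v$ is connected and has no arc between $S^+$ and $S^-$. It therefore lies in one side of $S$. If this side is $S^+$, then all terminals of $Z$ in $B'$ are smaller than $t\in Y_C$. This gives (P3).

The lemma follows with $p_\eta=\eta\,2^{-j-2}(j+2)^{-2j-1}$. □

## 4 Hard Examples

A Label Cover instance consists of a bipartite graph $(A\cup B,D)$, an alphabet $\Sigma$, and a relation $\pi_{ab}\subseteq\Sigma^2$ for each $ab\in D$. Its *value* is the largest fraction of these relations that can be satisfied by assigning one label to each vertex.

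**Theorem 2** ([3, 21], in the bounded degree form of [9])**.** *There is a constant $\theta>0$ such that, for every $\ell\ge1$, a 3SAT formula of size $N$ can be transformed in time $N^{O(\ell)}$ into a Label Cover instance of maximum degree at most $5^\ell$. Its value is 1 if the formula is satisfiable, and at most $2^{-\theta\ell}$ otherwise.*

We use the usual covering version. Assign to each vertex $u$ a set $\Lambda(u)$ of labels, at cost $\deg(u)$ per label. An edge $ab$ is *covered* if $\Lambda(a)\times\Lambda(b)$ meets $\pi_{ab}$, and all edges must be covered.

Value 1 gives a cover of cost $2|D|$. Conversely, in a cover of cost at most $2g|D|$, at least half of the edges have $|\Lambda(a)|+|\Lambda(b)|\le4g$. Choosing labels from these sets at random then gives value at least $1/(8g^2)$. So Theorem 2 yields a gap of $2^{\theta\ell/2}/\sqrt8$ in covering cost.

Partition $D$ greedily into induced matchings $D_1,\dots,D_m$, with $m\le\min\{|D|,2\cdot25^\ell\}$. Each matching will be tested by the failure of one vertex. Testing matchings in this way is a device from earlier connectivity reductions; see [16]. Encoding arcs by undirected connectivity is also known in other settings [17].

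**The gadget.** Its vertex set $W$ consists of $A\cup B$ and all pairs $(u,\sigma)$ with $u\in A\cup B$ and $\sigma\in\Sigma$. Join $u$ to $(u,\sigma)$ by a *priced* edge of cost $\deg(u)$. A set $J$ of priced edges is then an assignment of label sets. All other edges below have cost zero.

Define an arc from $(a,\sigma)$ to $(b,\tau)$ whenever $(\sigma,\tau)\in\pi_{ab}$. Let $\mathrm{in}(u)$ and $\mathrm{out}(u)$ count the arcs entering and leaving $u\in W$. Let $h_i(u)$ be $1$ for the ends of $D_i$ in $A$, $-1$ for its ends in $B$, and $0$ elsewhere on $W$.

A *frame* is a multigraph $\Gamma$ with distinguished vertices $p,z,v_1,\dots,v_m$. Attach the gadget to it by adding:

- one undirected edge for each arc;
- $1+h_i(u)$ edges from $u$ to $v_i$, for every $u\in W$ and every $i$;
- $\mathrm{out}(u)+1$ edges from $u$ to $z$, for every $u\in W$;
- $\mathrm{in}(u)+\sum_i(1+h_i(u))$ edges from $u$ to $p$, for every $u\in W$.

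Let $L$ be the number of edges between $W$ and $p$. Let $Q$ be one more than the number of edges meeting $W$, and replace each edge of $\Gamma$ by $Q$ copies. Write $G_J$ for the subgraph consisting of $J$ and all the edges that are not priced.

**Lemma 7.** *Suppose that $\Gamma-v_i$ has a unique minimum $t$–$z$ cut, of size $\alpha$. Suppose also that $p$ is on the side of $t$, and every $v_l$ with $l\ne i$ is on the side of $z$. Then $\lambda_{G_J-v_i}(t,z)\ge Q\alpha+L$ if and only if $J$ covers $D_i$.*

*Proof.* A cut that partitions the frame in any other way has size at least $Q(\alpha+1)>Q\alpha+L$. So fix the minimum cut of the frame, and let $X\subseteq W$ be the part of the gadget on the side of $t$.

Moving $u$ into $X$ changes the number of cut edges from $u$ to the frame by $\mathrm{out}(u)-\mathrm{in}(u)-h_i(u)$. Let $d^+(X)$ count the arcs leaving $X$, and let $d_J(X)$ count the edges of $J$ leaving $X$. The size of the cut is then

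$$Q\alpha+L+2d^+(X)+d_J(X)-\sum_{u\in X}h_i(u).$$

If $J$ covers $D_i$, then each $ab\in D_i$ has a path $a,(a,\sigma),(b,\tau),b$ made of two edges of $J$ and an arc. These paths are disjoint. At least $\sum_{u\in X}h_i(u)$ of them start in $X$ and end outside it. So the cut has size at least $Q\alpha+L$.

If $ab\in D_i$ is not covered, let $X$ be the set reachable from $a$ by arcs and edges of $J$. It does not contain $b$. Its only vertices in $A\cup B$ are $a$ and neighbors of $a$. Since $D_i$ is induced, $a$ is the only end of $D_i$ in $X$. This cut has size $Q\alpha+L-1$. □

It remains to build frames. For $\rho$ near $1/2$, each of $m$ different failures must remove almost half of some connectivity, although all $m$ resulting minimum cuts separate $p$ from $z$. We achieve this by placing the failures at geometrically increasing scales.

**Theorem 3.** *Fix $1/2<\rho<1$. On simple graphs with typed requirements, $\rho$-MCRC has no polynomial time constant factor approximation unless* P = NP. *For an absolute constant $\gamma>0$, it has no polynomial time $(\log n)^\gamma$-approximation unless* NP $\subseteq$ DTIME$(n^{O(\log\log n)})$.

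*Proof.* Choose an integer $q\ge4$ with $1/2+1/q\le\rho$, and put $a_i=q^i$ for $i\ge0$. The frame consists of pairs $B_i=\{t_i,t_i'\}$ for $1\le i\le m+1$, and the vertices $v_1,\dots,v_m$. Set $p=t_1$ and $z=t_{m+1}$. For $1\le i\le m$, include:

- $a_i$ edges $t_it_{i+1}$ and $a_i$ edges $t_i't_{i+1}'$;
- $2(a_i-a_{i-1})$ edges $t_iv_i$.

Also include $4a_m$ edges between the two vertices of each of the $m+1$ pairs, and $4a_m$ edges from each $v_i$ to each vertex of $B_{m+1}$.

Even after one vertex is deleted, a cut of size less than $4a_m$ splits no pair and keeps every surviving $v_i$ with $B_{m+1}$. If such a cut separates $t_j$ from $B_{m+1}$, we describe it by the set $I\subseteq\{1,\dots,m\}$ of indices of the pairs on the side of $t_j$. For $1\le j\le m$, put

$$\alpha_j=2a_j+2a_{j-1}-2,\qquad \beta_j=4a_j-2 .$$

The frame has three properties.

*(i) In $\Gamma-v_j$, the unique minimum $t_j$–$z$ cut is $I=\{1,\dots,j\}$, and its size is $\alpha_j$.* The size is a telescoping sum. If $\max I>j$, the cut has at least $2a_{j+1}>\alpha_j$ edges. Otherwise let $i<j$ be the largest index missing from $I$. The cut then has at least $2a_j+2a_i+2(a_{j-1}-a_i)=\alpha_j+2$ edges.

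*(ii) $\lambda_\Gamma(t_j,z)\ge\beta_j$.* Restoring $v_j$ adds $2(a_j-a_{j-1})$ edges to each of the cuts just considered.

*(iii) If $y\ne t_j,v_j$, then $t_j$ has at least $\alpha_j+1$ edge-disjoint paths in $\Gamma-y$ to each surviving vertex of $B_{m+1}$.* Let $i=\max I$. At least $a_i$ edges between $B_i$ and $B_{i+1}$ survive. If $i>j$, then $a_i\ge4a_j>\alpha_j$. If $i=j$, the edges $t_jv_j$ are also cut, for a total of at least $3a_j-2a_{j-1}\ge\alpha_j+2$.

For $j\le m$, put $b_j=Q\alpha_j+L$ and give $t_j$ the type $\lceil b_j/\rho\rceil$. Its requirement after a failure is then exactly $b_j$. Give $z$ the type of $t_m$, and give all other vertices type 0. Since

$$\frac{\alpha_j+1}{\beta_j}=\frac12+\frac{a_{j-1}}{2a_j-1}\le\rho,$$

the type of $t_j$ is at most $Q\beta_j$.

If $G_J$ is feasible, then $J$ covers $D$ by (i) and Lemma 7. Conversely, suppose that $J$ covers $D$. By (ii), the frame alone connects $t_j$ sufficiently to $z$ when nothing fails or a gadget vertex fails. Lemma 7 handles the failure of $v_j$. Property (iii) handles the other failures in the frame, with $t_{m+1}'$ in place of $z$ when $z$ fails. The requirements between $t_i$ and $t_j$ follow by transitivity. So the optimal network cost equals the optimal covering cost.

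To obtain a simple graph, subdivide every edge that is not priced. The failure of a new vertex removes at most one path, which is harmless because $Q\beta_j>b_j$.

For constant $\ell$, the number $m$ is bounded and the reduction is polynomial, with an arbitrarily large constant gap. For $\ell=\lfloor\log_{25}\log N\rfloor$, we have $m\le2\log N$, so $q^m$ is polynomial in $N$. Then $n\le N^{O(\log\log N)}$, and the gap is $(\log N)^{\Omega(1)}$, with an exponent independent of $\rho$. □

**Theorem 4.** *For every $\varepsilon>0$, 1-MCRC has no polynomial time $2^{\log^{1-\varepsilon}n}$-approximation unless* NP $\subseteq$ DTIME$(n^{\mathrm{polylog}\,n})$. *This holds on simple graphs in which only two vertices have nonzero type.*

*Proof.* Let the frame have one edge $pv_i$ and two edges $v_iz$ for each $i$. In $\Gamma-v_i$, the unique minimum $p$–$z$ cut isolates $p$ and has size $m-1$. Give $p$ and $z$ the type $Q(m-1)+L$, and give all other vertices type 0.

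The intact frame supplies $Qm$ paths, which exceeds this type. Hence only the failures of $v_1,\dots,v_m$ matter, also after the edges are subdivided as before. By Lemma 7, $G_J$ is feasible exactly when $J$ covers $D$.

Take $\ell=\lceil\log^dN\rceil$ for a constant $d$. Then $\log n=O(\log^{d+1}N)$ and the gap is $2^{\Omega(\log^dN)}$. For sufficiently large $d$, this exceeds $2^{\log^{1-\varepsilon}n}$. □

Both theorems also apply to randomized algorithms, under the randomized versions of their assumptions.

## 5 Algorithmic Details

The constraints of $\mathcal F_\rho$ can be separated by minimum cut computations in $G$ and in each $G-v$, with capacities $x$.

For a plan, enumerate the cluster $C$, the vertex $v\in V_C$ and the terminal $t\in Y_C$. Conditions (P1)–(P3) then prescribe the sides of certain vertices of $G-v$, and require certain sets to stay together. If these conditions are consistent, one minimum cut computation after contraction finds the most violated constraint. The ellipsoid method therefore gives an optimal vertex of each program in polynomial time [12].

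A vertex $v\notin Z\cup\{z\}$ lies in $U$ exactly when $\lambda_{H-v}(t,z)<(1-\eta)R$ for some $t\in Z$, so $U$ can be found by maximum flows. The arborescences can be computed in polynomial time [20]. Traces occur only in the analysis and are never listed.

Two questions remain open. The exponents in Theorems 1 and 3 do not match. Also, Theorem 1 uses a common root $z$, and we do not know whether a polylogarithmic approximation exists for arbitrary requirements $r_{ij}$ when $1/2<\rho<1$.
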